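# Near-Optimal Worst-Group Concordance without Group Labels in Contaminated Cox Mixtures with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust survival models are usually trained on a surrogate loss and then judged by the C-index of their worst subgroup. We show that this criterion can itself be optimized without group labels. We consider any number of latent groups, each of mass at least $\alpha$, with its own bounded Cox coefficients, unknown baseline hazard, and independent censoring. The $d$ covariates have the same Gaussian law in all groups, and the cumulative baselines agree up to a constant factor during an initial period of follow-up. The groups need not be separated.

For every fixed $\delta>0$, we compute in time $\mathrm{poly}(d,1/\alpha)$ a linear score whose worst-group C-index is within $\delta$ of the best linear score. The guarantee survives an $\alpha^{O(1)}$ fraction of arbitrary outliers, with constants depending on $\delta$. We also recover every coefficient vector to fixed accuracy in time $\mathrm{poly}(d)\,\alpha^{-O(\log\log(1/\alpha))}$, with a correspondingly smaller outlier tolerance. A lower bound shows that exponential dependence on a power of $1/\delta$ is unavoidable when the number of groups is unrestricted.

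## 1 Introduction

A risk score can rank a whole cohort well and still rank a minority group no better than chance. Correcting this is difficult when group membership is unrecorded. Outliers add to the difficulty, because a few corrupted records can resemble a small group.

Kim, Jo and Chae (2026) address both problems with a coupled distributionally robust objective. An outer step removes suspicious probability mass, and an inner step emphasizes the subpopulation with the largest Cox loss. In experiments, including a contaminated mixture of Cox models with Gaussian covariates, their method improves the worst-group C-index. Their convergence theorem is local and assumes exact inner maximization. It does not relate the resulting score to the C-index of any group.

This leaves the underlying question open. Can an efficient method that never sees group labels match the worst-group C-index of an oracle that knows the groups? One could try to fit the mixture first. But even for uncensored linear regressions, the parameter-recovery guarantees we know need superpolynomial time in the number of components. A Cox mixture adds censoring and one unknown function per group.

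We give a positive answer for Gaussian covariates, under the conditions of Section 3. The method rests on two observations. After the covariates are reweighted toward high predicted risk, the probability of surviving a short initial period reveals whether any group violates a given linear inequality. These inequalities are exactly the ones needed to describe the C-index, because its level curves turn out to be convex.

Under those conditions, our contributions are the following.

- We give a polynomial-time approximation scheme for the worst-group C-index of linear scores. It handles any number of latent groups and a small, dimension-independent fraction of outliers (Theorem 1).
- We recover all coefficient vectors without separation. The cost is almost polynomial in $1/\alpha$ at fixed accuracy, and polynomial in the accuracy for a fixed number of groups (Theorem 2).
- We show that no method has sample size polynomial in both $1/\alpha$ and $1/\delta$. For $K$ groups, our exponent of order $1/K$ in the outlier fraction is also of the right order (Theorem 3).

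## 2 Related Work

**Survival Analysis under Subpopulation Shift.** Hu and Chen (2024) and Kim et al. (2026) minimize a worst-case loss over reweightings of the sample. The latter extend the trimming approach of Zhai et al. (2021) to non-decomposable losses. Maximin estimation (Meinshausen and Bühlmann, 2015) has been applied to Cox models with known sites (Wang et al., 2022). Nagpal et al. (2021) fit Cox mixtures by expectation-maximization, and Li et al. (2025) combine mixture fitting with worst-group regression. To our knowledge, no earlier method provably attains a near-optimal worst-group C-index without labels.

**Learning Mixture Models.** For $K$ separated linear regressions, the dependence on $K$ was reduced from exponential (Li and Liang, 2018) to subexponential (Chen, Li and Song, 2020) and then quasi-polynomial (Diakonikolas and Kane, 2020). Chen et al. also drive a descent method with a statistic dominated by one extreme component. Theorem 2 uses the iterative tensor compression of Liu and Li (2022), which Diakonikolas and Kane (2024) extended to density estimation for regression mixtures. Isolating a component by random reweighting follows Barak, Kelner and Steurer (2015). The fixed-$K$ argument and the lower bound use standard moment methods (Moitra and Valiant, 2010; Wu and Yang, 2020).

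**Other Ingredients.** Identifying heterogeneous hazard models from short durations goes back to Elbers and Ridder (1982). We use the robust estimators of Diakonikolas et al. (2016) and Diakonikolas, Kane and Pensia (2020) as subroutines.

## 3 Problem Setup

Each individual has an unobserved group $G\in[K]$, with $\pi_k=\Pr(G=k)\ge\alpha$. The covariate $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$ is independent of $G$, and $\Sigma\succ0$. The event time satisfies
$$
\Pr(T>t\mid X=x,G=k)=\exp\big(-\Lambda_k(t)\,e^{\beta_k^\top(x-\mu)}\big),
$$
where $\Lambda_k$ is continuous and nondecreasing from $0$ to $\infty$. The censoring time $T_c$ is independent of $(X,T)$ given $G$. Let $P$ be the law of $(X,Y,\Delta)$, where $Y=\min\{T,T_c\}$ and $\Delta=\mathbb I(T\le T_c)$.

Write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. We assume that, for a known $B\ge1$, some unknown $\tau$, and all $k,l$,
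$$
\|\beta_k\|_\Sigma\le B,\qquad
\Lambda_k\le B\Lambda_l\ \text{ on }[0,\tau],\qquad
\Lambda_k(\tau)\ge \tfrac1B,\qquad
\Pr(T_c>\tau\mid G=k)\ge\tfrac1B. \tag{1}
$$
The training data are i.i.d. from an arbitrary law within total variation distance $\epsilon$ of $P$. This includes Huber contamination of both covariates and outcomes. The learner knows $\alpha$ and $B$.

For two independent members of group $k$, define
$$
\mathrm{CI}_k(w)=\Pr(w^\top X>w^\top X'\mid T<T')+\tfrac12\Pr(w^\top X=w^\top X'\mid T<T').
$$
This is concordance with the true event times. The *regret* of $w$ is
$$
\mathrm{OPT}-\min_k\mathrm{CI}_k(w),\qquad \mathrm{OPT}=\max_{w\in\mathbb R^d}\min_k\mathrm{CI}_k(w).
$$
The score $w=0$ gives $\mathrm{OPT}\ge1/2$.

Throughout, $\delta\in(0,1/2)$, and $C,c>0$ denote constants depending only on $B$. Running time counts real arithmetic operations, elementary functions, and Gaussian draws. Appendix A.1 reduces the problem to $\mu=0$ and $\Sigma=I$, which we assume when describing the method.

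## 4 Proposed Method

We first introduce an observable quantity that tests all groups at once, and then connect it to the C-index.

### 4.1 Formulation

For $\|w\|\le1$, write $\rho_k=w^\top\beta_k$ and $s_k=\|\beta_k\|$. Fix a large $L$. For $v\ge0$, let $t_v$ be the first time by which a fraction $e^{-Lv}/(16B^3)$ of a preliminary sample has had an observed event. Define
$$
W=\mathbb I(Y>t_v)\,e^{Lw^\top X-L^2\|w\|^2/2},\qquad
p(w,v)=\mathbb E_P W,\qquad
g(w,v)=\mathbb E_P[W(Lw-X)]. \tag{2}
$$
Thus $p(w,v)$ is the probability of remaining at risk at time $t_v$ after shifting the covariate mean to $Lw$.

Informally, the log cumulative hazard of group $k$ at $t_v$ then has mean about $L(\rho_k-v)$ and standard deviation $s_k$. Its survival probability is roughly $\exp(-L^2(\rho_k-v)_+^2/2s_k^2)$. Once $L^2$ is a large multiple of $\log(1/\alpha)$, these exponents outweigh the group proportions. Comparing $p(w,v)$ with $e^{-L^2\kappa^2/2}$ therefore approximately tests whether
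$$
\rho_k\ge v+\kappa s_k\quad\text{for every }k. \tag{3}
$$

### 4.2 Structural analysis of the C-index

For unit $w$, rotational invariance gives $\mathrm{CI}_k(w)=H(\rho_k,s_k)$ for a universal function $H$ on $\{|\rho|\le s\}$. The tests (3) can describe only convex regions bounded by lines with $v,\kappa\ge0$. The next result shows that this is enough.

**Proposition 1 (Convex level curves).** *For each $\ell\in(1/2,1)$, there are $s_\ell>0$ and a function $r_\ell$ on $[s_\ell,\infty)$, with $r_\ell(s_\ell)=s_\ell$ and $0<r_\ell(s)\le s$, such that*
$$
H(\rho,s)\ge\ell\iff s\ge s_\ell\ \text{ and }\ \rho\ge r_\ell(s).
$$
*The function $r_\ell$ is convex. Each tangent line $v+\kappa s$ has $v>0$ and $0<\kappa<1$, and the tangent at $s_\ell$ has $1-\kappa\ge1/(1+s_\ell^2)$.*

To discretize the lines, let $h$ be the largest reciprocal of an integer with $h\le\delta/(32B^3)$. For $v\in\{0,h,\dots,h\lceil B/h\rceil\}$ and $\kappa\in\{h,2h,\dots,1\}$, put
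$$
\lambda(v,\kappa)=\max_{0\le s\le B}H\big(\min\{v+\kappa s+2h,\,s\},\,s\big),\qquad
\mathcal L_\ell=\{(v,\kappa):\lambda(v,\kappa)\le\ell+\delta/8\}.
$$
These lists do not depend on the data. The analysis permits adding any lines with $\lambda<\ell+\delta/4$, so numerical evaluation of $\lambda$ suffices.

## 5 Algorithm

Set
$$
L=C\Big(\frac{\sqrt{\log(1/\alpha)}}{h}+\frac1{h^2}\Big),\qquad
q_\kappa=e^{-L^2\kappa^2/2},\qquad \Gamma=e^{L^2h^2/4},\qquad \eta=\frac h{4B}.
$$
Given estimates $\hat p,\hat g$ of (2), the line $(v,\kappa)$ *fails* at $w$ if $\hat p(w,v)>\Gamma q_\kappa$. The following proposition shows that violations are detected and that a failure supplies a direction of progress.

**Proposition 2 (Detection and descent).** *Suppose that $t_v<\tau$, that $|\log\Lambda_k(t_v)+Lv|\le C_1$ for all $k$, and that $\hat p,\hat g$ have error at most $e^{-L^2}$. If the constant in $L$ is large enough in terms of $B$ and $C_1$, then:*

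*(i) If $\rho_k\le v+(\kappa-h)s_k-h$ for some $k$, the line fails.*

*(ii) If the line fails, and a unit vector $w^\star$ satisfies $\beta_k^\top w^\star\ge v+\kappa s_k+2h$ for all $k$, then $\langle\hat g,w^\star-w\rangle\ge\eta\|\hat g\|>0$.*

> **Algorithm 1: Worst-group concordance without group labels**
>
> 1. Compute the times $t_v$ from a preliminary batch.
> 2. For each $\ell\in\{1/2+j\delta/4:j=2,3,\dots\}$ with $\ell\le H(B,B)$, set $w=0$ and repeat at most $\lfloor\eta^{-2}\rfloor+1$ times:
>    - Estimate $(p,g)(w,v)$ for every grid value $v$, using robust mean estimation on a fresh batch.
>    - If no line of $\mathcal L_\ell$ fails, record $w$ and proceed to the next level.
>    - Otherwise, take a failing line and replace $w$ by the projection of $w+\eta\hat g/\|\hat g\|$ onto the unit ball. If $\hat g=0$, leave $w$ unchanged.
> 3. Return the vector recorded at the highest level, or $0$ if none was recorded.

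**Theorem 1 (Near-optimal worst-group C-index).** *In the model of Section 3, let*
$$
N=\alpha^{-C/\delta^2}\exp(C/\delta^4),
$$
*and suppose that $\epsilon\le1/N$. Algorithm 1, preceded by robust standardization, uses $d^{O(1)}N$ samples and operations. With probability at least $0.9$, its output has regret at most $\delta$. If $\mu$ and $\Sigma$ are known, $dN$ samples suffice.*

The algorithm does not estimate the number of groups, their coefficients, or their baselines.

## 6 Recovery of the Groups and Lower Bounds

The groups themselves can also be recovered. The key fact is that the covariates of the earliest failures approximately follow a Gaussian mixture with means $\beta_k$.

**Theorem 2 (Recovery without separation).** *In the model of Section 3, let $N$ be either*

*(a) $N=m^{Cm}$, where $m=\lceil C\delta^{-4}\log(2/(\alpha\delta))\rceil$; or*

*(b) $N=\alpha^{-C}(K/\delta)^{CK}$, if $K$ is known.*

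*If $\epsilon\le1/N$, an algorithm using $d^{O(1)}N$ samples and operations does the following with probability at least $0.9$. It returns at most $K$ vectors whose Hausdorff distance from $\{\beta_1,\dots,\beta_K\}$ in $\|\cdot\|_\Sigma$ is at most $\delta$. It also returns a score with regret at most $\delta$.*

For fixed $\delta$, part (a) has $N=\alpha^{-O(\log\log(1/\alpha))}$ as $\alpha\to0$. For fixed $K$ and $\alpha$, part (b) gives regret $O(\epsilon^{c/K})$ with enough data.

**Theorem 3 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Suppose that $K\ge2$ and $\epsilon_\star:=(C_0K^{5/2}\delta)^{K-1}\le1$. Then there are two models satisfying (1), with $d=2$, $B=1$, $\alpha=1/K$ and no censoring, such that:*

*(i) Achieving regret at most $\delta$ with probability $0.9$ in both requires at least $0.8/\epsilon_\star$ samples, even without outliers.*

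*(ii) Under Huber contamination at level $\epsilon\ge\epsilon_\star$, no sample size suffices.*

For fixed $K$, the regret is therefore $\Omega(\epsilon^{1/(K-1)})$ in the worst case. Taking $K=\lfloor(eC_0\delta)^{-2/5}\rfloor$ shows that $\exp(\Omega(\delta^{-2/5}))$ samples can be necessary even when $\alpha\ge\delta^{2/5}$. The tolerable outlier fraction is then exponentially small as well.

## 7 Conclusion

For Cox mixtures with common Gaussian covariates that satisfy (1), missing group labels cost only a polynomial factor at any fixed accuracy in the worst-group C-index. This remains true with a small fraction of arbitrary outliers.

The guarantees are theoretical. Their constants are large, and they do not cover the contamination levels used in the experiments of Kim et al. (2026). The powers of $1/\delta$ in Theorems 1 and 3 do not match. It also remains open whether the $\log\log$ factor in Theorem 2 is necessary, and what is possible when covariate distributions differ between groups.

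## References

- Andrews, D. and Mallows, C. (1974). Scale mixtures of normal distributions. *JRSS B*.
- Barak, B., Kelner, J. and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.
- Chen, S., Li, J. and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Diakonikolas, I. and Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
- Diakonikolas, I. and Kane, D. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv preprint.
- Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.
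- Elbers, C. and Ridder, G. (1982). True and spurious duration dependence. *Review of Economic Studies*.
- Hu, S. and Chen, G. H. (2024). Fairness in survival analysis with distributionally robust optimization. arXiv:2409.10538.
- Kim, S., Jo, S. H. and Chae, M. (2026). Distributionally robust survival models under subpopulation shift and outlier contamination. arXiv:2610.02868.
- Li, S., Liu, M., Lyu, Y., Tian, Z., Hong, C. and Liu, N. (2025). Robust mixture models for algorithmic fairness under latent heterogeneity. arXiv:2509.17411.
- Li, Y. and Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. *COLT*.
- Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Annals of Statistics*.
- Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.
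- Nagpal, C., Yadlowsky, S., Rostamzadeh, N. and Heller, K. (2021). Deep Cox mixtures for survival regression. arXiv:2101.06536.
- Wang, X. et al. (2022). SurvMaximin: robust federated approach to transporting survival risk prediction models. *Journal of Biomedical Informatics*.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.
- Zhai, R., Dan, C., Kolter, J. Z. and Ravikumar, P. (2021). DORO: distributional and outlier robust optimization. *ICML*.

## A Appendix

### A.1 Preliminaries

We use two published results. Both were proved for adversarially replaced samples. They imply the following versions by coupling, for $\epsilon_0$ below an absolute constant.

**Fact 1 (Diakonikolas, Kane and Pensia, 2020).** *Let a distribution on $\mathbb R^D$ have covariance at most $\sigma^2I$. From $O((D+\log(1/p_0))/\epsilon_0)$ samples of any law within total variation $\epsilon_0$ of it, one can estimate its mean to error $O(\sigma\sqrt{\epsilon_0})$ in polynomial time, with probability $1-p_0$.*

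**Fact 2 (Diakonikolas et al., 2016).** *From $\mathrm{poly}(d/\epsilon_0)$ samples of any law within total variation $\epsilon_0$ of $\mathcal N(\mu,\Sigma)$, one can find a Gaussian within total variation $\widetilde O(\epsilon_0)$ of $\mathcal N(\mu,\Sigma)$ in polynomial time, with probability $0.99$.*

**Standardization.** Apply Fact 2 to a separate batch, with $\epsilon_0\ge\epsilon$. Replace the covariate law in $P$ by the estimate $\mathcal N(\hat\mu,\hat\Sigma)$, keeping all conditional laws given $X$. This changes $P$ in total variation, and every $\mathrm{CI}_k$, by $O(\sqrt{\epsilon_0})$.

Compare the one-dimensional marginals of the two Gaussians. The norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\hat\Sigma}$ agree within a factor of two, and $|\beta_k^\top(\hat\mu-\mu)|\le B$. The new model therefore satisfies (1) with a larger constant depending only on $B$. Its covariate law is known and can be mapped to $\mathcal N(0,I)$. Replacing $N$ by a fixed power of $N$ absorbs these errors.

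Let $F(t)=P(Y\le t,\Delta=1)$, let $\hat F$ be its empirical version, and put $\hat t(x)=\inf\{t:\hat F(t)\ge x\}$.

**Lemma 1 (Early times).** *Let $\zeta\le1/(16B^3)$ and $\epsilon\le\zeta/4$. With $C/\zeta^2$ samples, with probability $0.99$, all $x\in[\zeta,1/(16B^3)]$ and all $k$ satisfy*
$$
\hat t(x)<\tau,\qquad x/2\le F(\hat t(x))\le2x,\qquad x/C\le\Lambda_k(\hat t(x))\le Cx.
$$

*Proof.* For $t\le\tau$, condition (1) gives
$$
\frac1{4B}\min\{1,\Lambda_k(t)/B\}\le F(t)\le Be^{B^2/2}\Lambda_k(t). \tag{4}
$$
The upper bound uses $1-e^{-z}\le z$. The lower bound restricts to $\beta_G^\top X\ge0$ and $T_c>\tau$, and uses $1-e^{-z}\ge\min\{1,z\}/2$. In particular, $F(\tau)\ge1/(4B^3)$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_t|\hat F(t)-F(t)|\le\zeta/2$. Since $F$ is continuous, $|F(\hat t(x))-x|\le\zeta/2$. Hence $\hat t(x)<\tau$, and (4) gives the last claim. ∎

### A.2 The C-index

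*Proof of Proposition 1.* We express $H$ as an average of arcsines, and then show that the intercept of the tangent decreases along each level curve.

**Step 1: A formula for $H$.** Within a group, $T<T'$ exactly when $\beta^\top(X-X')$ plus an independent standard logistic variable is positive, up to a null event. A logistic variable is a mixture of laws $\mathcal N(0,2\xi)$ over a positive random variable $\xi$ (Andrews and Mallows, 1974). The Gaussian quadrant formula gives
$$
H(\rho,s)=\frac12+\frac1\pi\,\mathbb E\arcsin\frac{\rho}{\sqrt{s^2+\xi}}.
$$
The logistic variance is $\pi^2/3$, and its density is $1/4-x^2/16+o(x^2)$ near zero. Comparing these with the mixture, using monotone convergence for the quadratic term, yields
$$
\mathbb E\xi=\pi^2/6,\qquad \mathbb E\xi^{-1/2}=\mathbb E\xi^{-3/2}=\sqrt\pi/2.
$$

Put $D=s^2-\rho^2+\xi$ and $y=\xi/(s^2+\xi)$. Let $\nu$ be the law of $\xi$ reweighted by $D^{-1/2}$, and let a bar denote expectation under $\nu$. As functions of $\xi$, the weight $D^{-1/2}$ is decreasing and $(\xi/D)^{1/2}$ is nondecreasing. Chebyshev's association inequality therefore gives
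$$
\mathbb E_\nu\xi\le\mathbb E\xi=\frac{\pi^2}6,\qquad
\mathbb E_\nu\xi^{-1}\le\frac{\mathbb E\xi^{-3/2}}{\mathbb E\xi^{-1/2}}=1. \tag{5}
$$

**Step 2: Tangent lines.** Differentiating, and using Jensen's inequality for the lower bound, we obtain
$$
\frac1{\pi\sqrt{s^2+2}}\le\partial_\rho H=\frac{\mathbb ED^{-1/2}}\pi\le\frac12,\qquad
\partial_sH=-\frac\rho s(1-\bar y)\,\partial_\rho H. \tag{6}
$$
Thus $H(s,s)$ has derivative $\bar y\,\partial_\rho H\in(0,1/2)$ and increases from $1/2$ to $1$. Define $s_\ell$ by $H(s_\ell,s_\ell)=\ell$, and define $r=r_\ell$ by $H(r(s),s)=\ell$. The function $r$ is smooth for $s>s_\ell$ and continuously differentiable up to $s_\ell$. Its tangent has
$$
\kappa=\frac rs(1-\bar y)\in(0,1),\qquad v=r-s\kappa=r\bar y>0.
$$
At $s_\ell$, Jensen's inequality and (5) give $1-\kappa=\bar y\ge1/\mathbb E_\nu y^{-1}\ge1/(1+s_\ell^2)$.

**Step 3: Convexity.** Let a dot denote $s\,d/ds$ along the curve, with $\xi$ fixed. Put $\psi=D(1-y)=s^2-r^2(1-y)$. Then
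$$
\psi\ge s^2y,\qquad \psi-\bar\psi=r^2(y-\bar y),\qquad \frac1D=\frac{s^2/\psi-1}{r^2},
$$
and $\dot r=r(1-\bar y)$, $\dot y=-2y(1-y)$, $\dot D=2\bar\psi$. Differentiating the weighted mean gives
$$
\dot{\bar y}=-2\,\mathbb E_\nu[y(1-y)]-\bar\psi\operatorname{Cov}_\nu(y,1/D)
=-2\bar y(1-\bar y)+\mathbb E_\nu\Big[(y-\bar y)^2\Big(2+\frac{s^2}\psi\Big)\Big].
$$
Since $(2+1/y)\,y(1-y)\le9/8$, it follows that
$$
\frac{\dot v}r\le-\bar y(1-\bar y)+\frac98\,\mathbb E_\nu\frac{(y-\bar y)^2}{y(1-y)}.
$$
Define
$$
a_1=\frac{1-\bar y}{\bar y}\,\mathbb E_\nu\frac y{1-y},\qquad
a_2=\frac{\bar y}{1-\bar y}\,\mathbb E_\nu\frac{1-y}y.
$$
Both are at least one by Jensen's inequality, and $a_1a_2=\mathbb E_\nu\xi\,\mathbb E_\nu\xi^{-1}\le\pi^2/6$. Writing $y-\bar y=y(1-\bar y)-(1-y)\bar y$ gives
$$
\mathbb E_\nu\frac{(y-\bar y)^2}{y(1-y)}=\bar y(1-\bar y)(a_1+a_2-2)\le\bar y(1-\bar y)(a_1a_2-1).
$$
Because $\frac98(\pi^2/6-1)<1$, we obtain $\dot v<0$. Finally, $\dot v=-s^2r''$, so $r$ is convex. ∎

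**Lemma 2 (Finitely many lines suffice).** *Let $1/2<\ell\le H(B,B)$ and $|\rho|\le s\le B$.*

*(i) If $H(\rho,s)\ge\ell+\delta/4$, then $\rho\ge v+\kappa s+2h$ for all $(v,\kappa)\in\mathcal L_\ell$.*

*(ii) If $H(\rho,s)<\ell-\delta/4$, then $\rho\le v+(\kappa-h)s-h$ for some $(v,\kappa)\in\mathcal L_\ell$.*

*Proof.* For (i), the inequality $\rho<v+\kappa s+2h$ would imply $H(\rho,s)\le\lambda(v,\kappa)<\ell+\delta/4$.

For (ii), take the tangent $(v_0,\kappa_0)$ at $\max\{s,s_\ell\}\le B$. If $s\ge s_\ell$, then (6) gives $v_0+\kappa_0s-\rho\ge\delta/4$. If $s<s_\ell$, then
$$
v_0+\kappa_0s-\rho=(1-\kappa_0)(s_\ell-s)+(s-\rho)\ge\frac{H(s_\ell,s_\ell)-H(\rho,s)}{1+B^2}.
$$
In both cases the gap is at least $\delta/(8B^2)\ge(B+1)h$. Round $v_0$ and $\kappa_0$ up to grid values $v$ and $\kappa$. Then $\rho\le v+(\kappa-h)s-h$.

It remains to check that this line is in the list. For every $s'$, we have $H(\min\{v_0+\kappa_0s',s'\},s')\le\ell$. This follows from convexity when $s'\ge s_\ell$, and from $H(s',s')<\ell$ otherwise. By (6), $\lambda(v,\kappa)\le\ell+(B+3)h\le\ell+\delta/8$. ∎

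### A.3 Analysis of Algorithm 1

*Proof of Proposition 2.* We write $p$ and $g$ as sums over groups and apply Gaussian tail bounds.

Let $S(z)=\exp(-e^z)$ and $\gamma(z)=-S'(z)=e^zS(z)$. Let
$$
Z_k\sim\mathcal N(\log\Lambda_k(t_v)+L\rho_k,\ s_k^2),\qquad \pi_k'=\pi_k\Pr(T_c>t_v\mid G=k)\ge\alpha/B.
$$
A Gaussian change of measure, followed by differentiation with respect to $Lw$, gives
$$
p=\sum_k\pi_k'\,\mathbb ES(Z_k),\qquad g=\sum_ka_k\beta_k,\qquad a_k=\pi_k'\,\mathbb E\gamma(Z_k)>0.
$$
Write $q=q_\kappa$, so the estimation errors are at most $q$. The choice of $L$ ensures that $Lh\ge C_1+\log(2L^2)$. It also ensures that $\Gamma\ge e^{C_2L}/\alpha$, with $C_2$ as large as needed below.

**Step 1: Detection.** Under the hypothesis of (i), $\mathbb EZ_k\le L(\kappa-h)s_k$. The standard normal tail at $x\ge0$ is at least $e^{-x^2/2-x-2}$, and $(\kappa-h)^2\le\kappa^2-h^2$. Hence
$$
p\ge\frac\alpha{eB}\Pr(Z_k\le0)\ge\frac\alpha Be^{-L-3}\Gamma^2q\ge2\Gamma q.
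$$
Therefore $\hat p>\Gamma q$.

**Step 2: A failure gives large total weight.** Put $A=\sum_ka_k$ and $M=C_1+5BL$. Since $v\le2B$ and $|\rho_k|\le B$, we have $\Pr(Z_k<-M)\le e^{-2L^2}\le q$. Also $S(z)\le e^M\gamma(z)$ for $z\ge-M$, so $p\le e^MA+q$. If the line fails, then
$$
A\ge e^{-M}(\Gamma-2)q\ge16Bq/h.
$$

**Step 3: The weight lies on the right groups.** Call group $k$ *safe* if $\rho_k\ge v+\kappa s_k+h$. Such a group has $\mathbb EZ_k\ge L\kappa s_k+\log(2L^2)$. Using $\gamma(z)\le\exp(-e^z/2)$,
$$
\mathbb E\gamma(Z_k)\le\Pr\big(Z_k<\log(2L^2)\big)+e^{-L^2}\le2q.
$$
The safe groups therefore contribute at most $2q$ to $A$, and each satisfies $\langle\beta_k,w^\star-w\rangle\ge-2B$. Every other group satisfies $\langle\beta_k,w^\star-w\rangle\ge h$. Including the estimation error,
$$
\langle\hat g,w^\star-w\rangle\ge h(A-2q)-4Bq-2q\ge hA/2,\qquad \|\hat g\|\le BA+q\le2BA.
$$
This proves (ii). ∎

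*Proof of Theorem 1.* We verify the estimates, show that every recorded vector is good, and show that every attainable level is recorded.

**Step 1: Estimation.** Lemma 1 with $\zeta=e^{-2BL}/(16B^3)$ gives the required properties of all $t_v$. For a unit vector $(u_0,u)$,
$$
\mathbb E_P\big[W^2(u_0+u^\top(Lw-X))^2\big]\le e^{L^2}\,\mathbb E_{X\sim\mathcal N(2Lw,I)}\big(u_0+u^\top(Lw-X)\big)^2\le e^{2L^2}.
$$
Each batch is independent of the current $w$ and of the times $t_v$. Fact 1 with $\epsilon_0=e^{-5L^2}$ therefore estimates $(p,g)$ to error $e^{-L^2}$. There are $O(\delta^{-5})$ estimates, so $de^{CL^2}$ samples make all of them accurate with probability $0.99$. The factor $e^{CL^2}$ has the form of $N$ in the theorem.

**Step 2: Recorded vectors.** Suppose that $w$ is recorded at level $\ell$. Lemma 2(ii) and Proposition 2(i) imply $H(\rho_k,s_k)\ge\ell-\delta/4>1/2$ for all $k$. Thus $\rho_k>0$, and
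$$
\mathrm{CI}_k(w)=H(\rho_k/\|w\|,s_k)\ge\ell-\delta/4.
$$

**Step 3: Attainable levels.** Suppose that $\mathrm{OPT}\ge\ell+\delta/4$, and let $w^\star$ be a unit maximizer. By Lemma 2(i) and Proposition 2(ii), each update decreases $\|w-w^\star\|^2$ by at least $\eta^2$. This quantity starts at one, so level $\ell$ is recorded.

If $\mathrm{OPT}\ge1/2+3\delta/4$, some such level exceeds $\mathrm{OPT}-\delta/2$, and the regret is at most $3\delta/4$. Otherwise the claim holds because the output always has worst-group C-index at least $1/2$. ∎

### A.4 Recovery of the groups

Write $b_k=(1,\beta_k)\in\mathbb R^{d+1}$, and let $\|\cdot\|_1$ denote the trace norm.

**Lemma 3 (Moments from early failures).** *Let $\zeta\le1/(16B^3)$ and $\epsilon\le\zeta^2$, and condition on the event of Lemma 1. There are probability weights $\omega_k\ge\omega_0:=\alpha/C$ with the following property. For $j\le m$ and any linear map $\mathcal A$ into $\mathbb R^D$ of operator norm at most $2^m$, one can estimate*
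$$
\mathcal A\sum_k\omega_kb_k^{\otimes2j}
$$
*to error $\epsilon_1=(Cm)^m\sqrt\zeta$, with probability $1-p_0$. The number of samples and operations is $\mathrm{poly}(d,D,m,1/\zeta,\log(1/p_0))$, apart from applying $\mathcal A$ to at most one rank-one tensor per sample.*

*Proof.* Keep the covariates of individuals with $Y\le t:=\hat t(\zeta)$ and $\Delta=1$. If $\phi$ is the standard Gaussian density, group $k$ contributes the subprobability density
$$
\pi_k\phi(x)e^{\beta_k^\top x}\int_0^t\Pr(T_c\ge u\mid G=k)\exp\big(-\Lambda_k(u)e^{\beta_k^\top x}\big)\,d\Lambda_k(u).
$$
Deleting the last exponential gives $\pi_kI_ke^{s_k^2/2}\phi(x-\beta_k)$, where $\Lambda_k(t)/B\le I_k\le\Lambda_k(t)$. The relative $L^1$ error is at most $\Lambda_k(t)e^{3B^2/2}\le C\zeta$. Contamination changes the conditional law by at most $2\epsilon/F(t)\le4\zeta$.

The retained covariates are thus within total variation $C\zeta$ of $\sum_k\omega_k\mathcal N(\beta_k,I)$, where $\omega_k\propto\pi_kI_ke^{s_k^2/2}$. Condition (1) gives $\omega_k\ge\alpha/C$. Each sample is retained with probability at least $\zeta/4$.

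Given $Z\sim\mathcal N(\beta_k,I)$, draw independent standard Gaussian vectors $U_1,\dots,U_{2m}$, with average $\bar U$. Computing covariances shows that the vectors $Z+\sqrt{2m}(U_i-\bar U)$ are independent $\mathcal N(\beta_k,2mI)$. Prepend a coordinate $1$ to each, obtaining $z_i$. Then $z_1\otimes\dots\otimes z_{2j}$ has mean $b_k^{\otimes2j}$ and second-moment operator at most $(1+B^2+2m)^{2j}I$. Apply $\mathcal A$ and Fact 1. ∎

*Proof of Theorem 2.* It suffices to find a finite list within Hausdorff distance $\delta'=O(\delta)$ of the coefficient vectors. A maximal subset with pairwise distances exceeding $2\delta'$ then has at most $K$ points and Hausdorff distance at most $3\delta'$.

By (6), the C-index of a fixed score is $1$-Lipschitz in $\beta$. The best score for the list therefore has regret $O(\delta)$. It is found to accuracy $\delta$ by bisection on $\ell$, using the convex constraints $w^\top\hat\beta\ge r_\ell(\|\hat\beta\|)$ and $\|w\|\le1$, with default output $0$. Rescaling $\delta$ then gives the theorem.

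For part (a), we compress a high-order moment matrix and isolate each group by random reweighting. Every application of Lemma 3 uses a fresh batch.

**Step 1: Compression.** Let $T_j=\sum_k\omega_k(b_kb_k^\top)^{\otimes j}$ and $\Phi_0=1$. For $j=1,\dots,m$, put $\Psi_j=\Phi_{j-1}\otimes I$. Estimate $M_j=\Psi_jT_j\Psi_j^\top$ by a symmetric matrix $\hat M_j$ with Frobenius error $\epsilon_1$. Let the columns of $Q_j$ be its top $\lfloor1/\alpha\rfloor$ eigenvectors, or all of them if there are fewer. Put $\Phi_j=Q_j^\top\Psi_j$.

These maps have orthonormal rows and can be applied recursively to rank-one tensors in polynomial time. The matrices $M_j$ have dimension at most $(d+1)/\alpha$.

Since $M_j$ has rank at most $K\le1/\alpha$, its quadratic form is at most $2\epsilon_1$ on unit vectors orthogonal to the columns of $Q_j$. For fixed $k$, the loss $D_j=\|b_k\|^{2j}-\|\Phi_jb_k^{\otimes j}\|^2$ therefore satisfies
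$$
D_j\le(1+B^2)D_{j-1}+2\epsilon_1/\omega_0.
$$
Let $\Pi=\Phi_m^\top\Phi_m$ and $\hat T=\Phi_m^\top Q_m^\top\hat M_mQ_m\Phi_m$. Then $\|\hat T-\Pi T_m\Pi\|_1\le\epsilon_1/\alpha$, and $\|(I-\Pi)b_k^{\otimes m}\|^2=D_m$. Consequently, for $\epsilon_1\le1$,
$$
\|\hat T-T_m\|_1\le\epsilon_2:=C^m\sqrt{\epsilon_1}/\alpha.
$$

**Step 2: Random reweighting.** Let $\theta=c\delta$, and draw independent standard Gaussian vectors $y_1,\dots,y_{m-1}$. Put
$$
R=\bigotimes_{i<m}(1,\theta y_i),\qquad f_k=\prod_{i<m}|1+\theta y_i^\top\beta_k|.
$$
Then
$$
J:=(R\otimes I)^\top T_m(R\otimes I)=\sum_k\omega_kf_k^2\,b_kb_k^\top.
$$
Define $\hat J$ in the same way from $\hat T$. It can be computed through the recursion of Step 1. Since $\mathbb ERR^\top\preceq I$, splitting $\hat T-T_m$ into its positive and negative parts gives $\mathbb E\|\hat J-J\|_1\le\epsilon_2$.

Run $3^m$ independent trials, and take $\zeta=m^{-Cm}$. By Markov's inequality, with probability $0.99$ every trial has
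$$
\|\hat J-J\|_1\le100\cdot3^m\epsilon_2\le c\,\omega_0\delta^2.
$$
The first column and the trace of $J/J_{00}$ determine the mean and total variance of $\beta_k$ under weights proportional to $\omega_kf_k^2$. Whenever $\hat J_{00}\ge\omega_0/200$, the corresponding estimates from $\hat J$ have error at most $\delta^2/20$.

Keep the estimated mean if $\hat J_{00}\ge\omega_0/200$ and the estimated variance is at most $\delta^2/4$. Some $\beta_k$ lies within one standard deviation of the true mean, so every kept point is within $\delta$ of a coefficient vector.

**Step 3: Every group is found.** Fix $k$, and call $l$ *far* if $\|\beta_l-\beta_k\|\ge\delta/4$. For one standard Gaussian vector $y$, put $x_l=1+\theta y^\top\beta_l$. Then $1\le\mathbb E|x_l|\le1+6\theta^4B^4$.

If $l$ is far, then with probability at least $1/4$ we have $x_k,x_l\in[0,2]$ and $|x_k-x_l|\ge\theta\delta/4$. Therefore
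$$
\mathbb E\sqrt{|x_kx_l|}=\tfrac12\mathbb E\Big[|x_k|+|x_l|-\big(\sqrt{|x_k|}-\sqrt{|x_l|}\big)^2\Big]
\le1+6\theta^4B^4-\frac{\theta^2\delta^2}{1024}\le1-c\delta^4.
$$
Let $\mathbb P^*$ be the law of a trial reweighted by $f_k/\mathbb Ef_k$. Since $\mathbb Ef_k\ge1$,
$$
\mathbb E^*\sqrt{f_l/f_k}\le(1-c\delta^4)^{m-1},\qquad \mathbb P^*(f_k<0.1)\le0.1.
$$
By the choice of $m$, Markov's inequality and a union bound, the event
$$
\mathcal E=\Big\{f_k\ge0.1,\ \text{ and }\ f_l^2\le\frac{\omega_0\delta^2}{64B^2}f_k^2\ \text{ for all far }l\Big\}
$$
has $\mathbb P^*(\mathcal E)\ge0.8$. Cauchy–Schwarz gives $\Pr(\mathcal E)\ge0.64/\mathbb Ef_k^2\ge2^{-m}$.

On $\mathcal E$, we have $J_{00}\ge\omega_0/100$, and the reweighted mean squared distance from $\beta_k$ is at most $\delta^2/8$. The trial therefore keeps a point within $\delta$ of $\beta_k$. With probability at least $1-K\exp(-1.5^m)$, this happens for every $k$. This proves (a).

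**Part (b).** Use Lemma 3 with $m=K+1$ and $\zeta=\alpha^C(\delta/K)^{CK}$. One round of Step 1, keeping at most $K$ eigenvectors, gives a matrix $Q$ with $\|b_k-QQ^\top b_k\|\le\delta/2$ for all $k$. Put $x_k=Q^\top b_k$, and estimate $\sum_k\omega_k(1,x_k)^{\otimes(2K+2)}$.

Take a $\delta/2$-net of the ball of radius $\sqrt{1+B^2}$ in these coordinates. For each net point $z$, consider the quadratic form
$$
A\mapsto\sum_k\omega_k\big(\delta^2-\|x_k-z\|^2\big)\big\langle A,(1,x_k)^{\otimes K}\big\rangle^2.
$$
It is nonpositive if no $x_k$ is within $\delta$ of $z$. If $\|x_k-z\|\le\delta/2$, let $A$ represent the polynomial
$$
\prod_{l:\ \|x_l-z\|>\delta}\frac{\langle x-x_l,\,x_k-x_l\rangle}{\|x_k-x_l\|^2}.
$$
Then $\|A\|\le(C/\delta)^K$, and the form is at least $3\omega_0\delta^2/4$. Its top eigenvalue is thus at least $\alpha(\delta/C)^{2K+2}$.

Our estimate of the form has error at most $C\sqrt K\epsilon_1$, which is less than a third of this bound. Keep the net points whose estimated top eigenvalue exceeds half the bound. The last $d$ coordinates of the corresponding vectors $Qz$ form a list with Hausdorff distance at most $2\delta$. ∎

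### A.5 Lower bound

*Proof of Theorem 3.* We construct two mixtures whose angles share many moments but have different ranges. All constants in this proof are absolute.

**Step 1: Construction.** Put $J=K-1$, and let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$. Each of the equations $\mathcal T_J(x)=\pm1/2$ has $J$ roots in $(-1,1)$. By Newton's identities, the two root sets have the same power sums through degree $J-1$. Their largest elements differ by
$$
\cos\frac\pi{3J}-\cos\frac{2\pi}{3J}\ge\frac2{3J^2}.
$$
Let $X\sim\mathcal N(0,I_2)$ and $\Lambda_k(t)=t$. Each model has $K$ equally likely groups with unit coefficient vectors. One has angle $-\pi/4$. The others have angles $\pi/4+rx$, where $x$ ranges over one of the two root sets. Here $r=C'J^2\delta$ for a constant $C'$, and $r\le\pi/8$ when $C_0$ is large.

**Step 2: No score is good for both.** In either model, the angles span an interval of half-length $a\in[3\pi/16,5\pi/16]$. A score at angular distance $x\le\pi/2$ from the midpoint has worst-group C-index $H(\cos(a+x),1)$. By (6), its regret is at least $cx$. Every other score, including zero, has worst-group C-index at most $1/2$ and regret at least a positive constant.

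Regret at most $\delta$ thus forces $x\le C\delta$. The two midpoints differ by at least $r/(3J^2)$, so for large $C'$ no score achieves this in both models.

**Step 3: The models are close.** For a group with angle $\varphi$, the density of $(X,\log T)$ is
$$
p_\varphi(x,u)=\phi(x)\,\gamma(u+x_1\cos\varphi+x_2\sin\varphi).
$$
For complex $z$ with $|\operatorname{Im}z|\le1$, we have $\int|\gamma(u+z)|\,du=1/\cos(\operatorname{Im}z)\le2$. Cauchy's formula in $\varphi$, on a circle of radius $1/(2+2\|x\|)$, gives
$$
\|\partial_\varphi^Jp_\varphi\|_{L^1}\le2\,J!\;\mathbb E(2+2\|X\|)^J\le J!\,(C\sqrt J)^J.
$$
Expand both mixtures around $\varphi=\pi/4$. The group at angle $-\pi/4$ and all terms of degree below $J$ cancel. The total variation distance is therefore at most $(Cr\sqrt J)^J\le\epsilon_\star$.

By Step 2, a method that succeeds with probability $0.9$ in both models forces the laws of $n$ samples to differ by at least $0.8$ in total variation. Hence $n\epsilon_\star\ge0.8$, proving (i).

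For (ii), let $p$ and $p'$ be the two mixture densities. If $\epsilon\ge\epsilon_\star$, then
$$
\int(1-\epsilon)\max\{p,p'\}\le(1-\epsilon)(1+\epsilon_\star)\le1.
$$
Any probability density dominating $(1-\epsilon)\max\{p,p'\}$ is a Huber $\epsilon$-contamination of both models. No sample size can then distinguish them. ∎
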